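\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{setting}[lemma]{Setting}
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathfrak{F}}

\begin{document}

\title{A critical horizon for mesh-uniform adjoint bounds in discrete time mean-field control without the conditional variance condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The maximum principle of Ahmadova and Mahmudov for discrete-time mean-field systems assumes that each noise increment has conditional variance $h$, the step size. We determine how large the adjoint process can be without this assumption. The increments $\sqrt h\,\xi_k$ are scalar, symmetric and i.i.d.\ with variance $h$, and they are martingale differences for the possibly larger filtration of the controller. The control set is compact and convex, the data are $C^1$ and Lipschitz in the state and its mean, and the diffusion coefficient is $L$-Lipschitz in the state. Let $\mu=\E|\xi_0|$, let $\lambda$ be the abscissa of exponential integrability of $|\xi_0|$, and let $s\ge1$ with $\E|\xi_0|^s<\infty$. We prove that the $s$-th moment of the adjoint process is bounded uniformly in $h$ on every horizon $T<T_s=2\lambda(2s-1)/(s^2L^2\mu)$. If $-t^{-1}\log\PP(|\xi_0|>t)\to\lambda$, this is sharp: for $T>T_s$ the worst-case norm is $\exp\{(L\mu(T-\sqrt{TT_s})+o(1))/\sqrt h\}$. Thus $T_2$ is infinite for Gaussian noise, $3/L^2$ for Laplace noise and zero for Student noise. Under the same tail condition, we give an investment problem with a bounded mean-field cost whose limiting worst-case value jumps at $T_1$.
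\end{abstract}

\tableofcontents

\section{Introduction}

Necessary conditions of optimality describe an optimal control through an adjoint process, which measures the sensitivity of the cost to the state. This is the form of the maximum principle of Pontryagin and his coauthors \cite{pontr} and of its versions for difference equations \cite{halkin}. A difference equation with step $h$ is usually one member of a family in which $h\to0$. One therefore asks which conclusions hold uniformly in the step. For deterministic systems this question is studied in \cite{ms}.

For stochastic systems the adjoint process solves a backward equation. We refer to \cite{peng} for diffusions, to \cite{bdl} for mean-field diffusions and to \cite{lin} for discrete time. Ahmadova and Mahmudov \cite{am} treat discrete-time mean-field systems whose noise increments $w_k$ satisfy
\begin{equation}\label{wii}
\E\{w_k\mid\F_k\}=0,\qquad \E\{w_k^2\mid\F_k\}=h,
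\end{equation}
where $\F_k$ is the information of the controller. One of their conclusions is that the adjoint process is square integrable.

In continuous time the second identity in \eqref{wii} is redundant. By L\'evy's theorem, a Brownian motion that is a martingale for a larger filtration is a Brownian motion for that filtration. One might therefore expect the identity to become redundant as $h\to0$ whenever the increments are i.i.d. We show that this depends on the tail of the noise and on the length of the horizon.

The following works are the closest to ours.
\begin{itemize}
\item Wu and Zhang \cite{wuzhang} drew attention to the integrability of the discrete adjoint equation, and Dong, Nie and Wu \cite{dnw} proved a maximum principle of mean-field type. Like \cite{am}, these papers work with a fixed number of steps.
\item Han and Li \cite{hanli1,hanli2} allow fractional Gaussian noise, most recently with mean-field terms. Their number of steps is also fixed, and their estimates give up some integrability at each step.
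\item Lesigne and Voln\'y \cite{lv} showed that unconditional moment assumptions on martingale differences are much weaker than conditional ones. With bounded exponential moments, the probability that $N$ differences add up to more than $N$ is at most $\exp(-cN^{1/3})$, and the power $1/3$ is optimal. Here the differences are predictable multiples of an i.i.d.\ sequence, the relevant power is $1/2$, and we need the exact constant.
\item Our upper bound uses the classical device of proving a martingale inequality by a betting strategy \cite{sv}. It also uses a quadratic lower bound for $\log(1+\tau)$, as in \cite{fgl}. What is specific to our problem is the size of the stakes and the treatment of large losses.
\end{itemize}

The purpose of this paper is to find how far the integrability statement of \cite{am} extends, uniformly in $h$, when only the first identity in \eqref{wii} is kept. We know of no earlier result of this kind. For scalar symmetric i.i.d.\ noise and data that are Lipschitz in the state and its mean, our results are as follows:
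\begin{itemize}
\item First, the adjoint process is bounded uniformly in $h$ below an explicit horizon. This horizon depends neither on the dimension nor on the strength of the mean-field terms;
\item Second, if the tail of the noise has a limiting exponential rate, we construct filtrations showing that the horizon is optimal, and we find the exact rate of blow-up beyond it;
\item Finally, we show by an example that the blow-up can change the limiting value of a bounded mean-field cost, while the corresponding classical cost is unaffected.
\end{itemize}

Section \ref{sec:math} fixes the framework and Section \ref{sec:main} states the main theorem. Section \ref{sec:bsde} treats the adjoint equation at a fixed step. The upper bounds are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:app} contains the application.

\section{Mathematical description}\label{sec:math}

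\begin{setting}\label{setting}
Let $|\cdot|$ denote the Euclidean norm of a vector and the operator norm of a matrix, and let $\|X\|_s=(\E|X|^s)^{1/s}$. Let $\nu$ be a symmetric probability law on $\mathbb R$ with variance one, let $\xi$ have law $\nu$, and put
\[
\mu=\E|\xi|,\qquad \bar F(t)=\PP(|\xi|>t),
\]
\[
\lambda=\sup\{a\ge0:\E e^{a|\xi|}<\infty\}=\liminf_{t\to\infty}\frac{-\log\bar F(t)}{t}\in[0,\infty].
\]
We say that $\nu$ has a \emph{regular tail} if this lower limit is a limit.

Fix $T>0$. For a positive integer $N$ let $h=T/N$ and $t_k=kh$. A \emph{basis} is a probability space with a filtration $(\F_k)_{k=0}^N$ and random variables $\xi_0,\dots,\xi_{N-1}$ such that:
\begin{enumerate}
\item[(W1)] the $\xi_k$ are independent and have law $\nu$;
\item[(W2)] $\xi_k$ is $\F_{k+1}$-measurable and $\E\{\xi_k\mid\F_k\}=0$.
\end{enumerate}
The noise increments are $w_k=\sqrt h\,\xi_k$.
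\end{setting}

Unlike \cite{am}, we assume neither the second identity in \eqref{wii} nor any independence between $\F_k$ and later increments. Both hold automatically if the $\xi_k$ generate the filtration.

\section{Statement of main results}\label{sec:main}

Let $U$ be a nonempty compact convex subset of a Euclidean space. An admissible control is an adapted $U$-valued sequence $u=(u_k)_{k<N}$. We consider the system
\begin{equation}\label{state}
x_{k+1}=x_k+hf(t_k,x_k,\E x_k,u_k)+\sigma(t_k,x_k,\E x_k,u_k)w_k,\qquad x_0\in\mathbb R^n,
\end{equation}
and the problem
\begin{equation}\label{cost}
\mathfrak J(u)=\E\varphi(x_N,\E x_N)+h\,\E\sum_{k=0}^{N-1}l(t_k,x_k,\E x_k,u_k)\longrightarrow\min.
\end{equation}
We write $y$ for the mean-field argument. Fix $L>0$ and $K\ge1$. The assumptions are:
\begin{description}
\item[(A1)] The functions $f,\sigma,l,\varphi$ are continuously differentiable in $(x,y,u)$.
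\item[(A2)] For $u\in U$ we have $|\sigma_x|\le L$. All other first derivatives in $x$ and $y$ are bounded by $K$, and those in $u$ by $K(1+|x|+|y|)$.
\end{description}
Let $[k]$ denote evaluation along the controlled process at time $t_k$. The adjoint equation is
\begin{equation}\label{adj}
\begin{cases}
p_k=(I+hf_x^{\intercal}[k])\E\{p_{k+1}\mid\F_k\}+h\E\{f_y^{\intercal}[k]p_{k+1}\}\\
\qquad\ +\,\sigma_x^{\intercal}[k]q_k+\E\{\sigma_y^{\intercal}[k]q_k\}-hl_x[k]-h\E l_y[k],\\
q_k=\E\{p_{k+1}w_k\mid\F_k\},\qquad p_N=-\varphi_x[N]-\E\varphi_y[N].
\end{cases}
\end{equation}
This is the equation of \cite{am}. We have scaled the running cost by $h$, and we have written the factor $h$ before $f_y$ that is used in the duality computation there.

We study the quantity
\[
\Gamma_s(N)=\sup\ \max_{0\le k\le N}\|p_k\|_s .
\]
The supremum runs over all bases, all problems \eqref{state}--\eqref{cost} in any dimension that satisfy (A1)--(A2), and all their optimal controls.

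\begin{theorem}\label{main}
Assume Setting \ref{setting}. Let $1\le s<\infty$ and $\E|\xi|^s<\infty$, and put
\[
T_s=\frac{2s-1}{s^2}\cdot\frac{2\lambda}{L^2\mu}.
\]
\begin{enumerate}
\item[(i)] If $T<T_s$, then $\sup_N\Gamma_s(N)<\infty$.
\item[(ii)] If $\nu$ has a regular tail, then
\begin{equation}\label{rate}
\lim_{N\to\infty}\sqrt h\,\log\Gamma_s(N)=L\mu\bigl(T-\sqrt{TT_s}\,\bigr)^+ .
\end{equation}
\item[(iii)] Whether or not the tail is regular, $\sup_N\Gamma_s(N)=\infty$ if $T>2T_s$.
\end{enumerate}
The upper bounds hold along every admissible control. The blow-up in (ii) and (iii) occurs, on suitable bases, along every optimal control of the scalar problem
\begin{equation}\label{P}
x_{k+1}=x_k+u_kx_kw_k,\quad x_0=1,\quad |u_k|\le L,\qquad -\E\sqrt{1+x_N^2}\longrightarrow\min.
\end{equation}
\end{theorem}

\begin{remark}
By (i) and (iii), the adjoint process is bounded uniformly in $h$ on every horizon if and only if $|\xi|$ has all exponential moments. It is so bounded on some horizon if and only if $|\xi|$ has some exponential moment. In particular, no polynomial moment assumption, such as the fourth moment in \cite{am}, can replace the conditional variance. For the Laplace law, $\lambda=\sqrt2$ and $\mu=1/\sqrt2$, so that $T_1=4/L^2$ and $T_2=3/L^2$. Under both identities in \eqref{wii} there is no restriction on the horizon; see Remark \ref{rem:wii}.
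\end{remark}

In the proofs $s'$ is the exponent conjugate to $s$, and
\[
\vartheta=\frac1{s'}=1-\frac1s,\qquad L_*=\sqrt{\frac{2\lambda(1-\vartheta^2)}{\mu T}}=L\sqrt{\frac{T_s}{T}} .
\]
Thus $T<T_s$ means $L<L_*$, and the right side of \eqref{rate} equals $\mu T(L-L_*)^+$.

\section{Backward Stochastic Difference Equations}\label{sec:bsde}

We first check that, for a fixed step, the square integrability and the first-order condition of \cite{am} persist. The argument is the usual convex variation. Put $\Pi_{j,k}=\prod_{i=j}^{k-1}(1+|w_i|)$. By (W1), these products have the same finite moments as $\xi$.

\begin{lemma}\label{lem:fixed}
Assume (A1)--(A2), and let $u$ be admissible.
\begin{enumerate}
\item[(a)] Equation \eqref{adj} has a unique solution, and $|p_k|,|q_k|\le C\,\E\{\Pi_{k,N}\mid\F_k\}$ with $C=C(N,T,L,K)$. Hence $p$ and $q$ are square integrable, and $\Gamma_s(N)<\infty$ if $\E|\xi|^s<\infty$.
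\item[(b)] Let $z_j$ be bounded and $\F_j$-measurable. For $k\ge j$ let
\begin{equation}\label{lin}
z_{k+1}=z_k+h(f_x[k]z_k+f_y[k]\E z_k)+(\sigma_x[k]z_k+\sigma_y[k]\E z_k)w_k+e_k,
\end{equation}
where $e_k$ is $\F_{k+1}$-measurable and $e_k/\Pi_{0,k+1}$ is bounded. Then
\begin{equation}\label{dual}
\E\langle p_N,z_N\rangle-\E\langle p_j,z_j\rangle=\sum_{k=j}^{N-1}\Bigl(h\E\langle l_x[k]+\E l_y[k],z_k\rangle+\E\langle p_{k+1},e_k\rangle\Bigr).
\end{equation}
\item[(c)] If $u$ is optimal, then $\langle H_u[k],v-u_k\rangle\le0$ a.s.\ for all $v\in U$ and $k<N$, where
\[
H_u[k]=hf_u^{\intercal}[k]\E\{p_{k+1}\mid\F_k\}+\sigma_u^{\intercal}[k]q_k-hl_u[k].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by backward induction from $|p_N|\le2K$, since the coefficients of \eqref{adj} are bounded and $\Pi_{k,N}\ge1$.

In (b), forward induction gives $|z_k|\le C\Pi_{0,k}$. All the products that occur are therefore integrable, because $\E\Pi_{0,N}<\infty$. Insert \eqref{lin} into $\E\langle p_{k+1},z_{k+1}\rangle$ and condition on $\F_k$. By \eqref{adj} the result is
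\[
\E\langle p_k+hl_x[k]+h\E l_y[k],z_k\rangle+\E\langle p_{k+1},e_k\rangle .
\]
Summation gives \eqref{dual}.

For (c), let $\tilde u$ be admissible and let $x^\varepsilon$ correspond to $u+\varepsilon(\tilde u-u)$, $0<\varepsilon\le1$. Induction gives $|x_k|\le C\Pi_{0,k}$ and $|x_k^\varepsilon-x_k|\le C\varepsilon\Pi_{0,k}$. By the chain rule and dominated convergence, $(x^\varepsilon_k-x_k)/\varepsilon$ converges a.s.\ and in mean to the solution of \eqref{lin} with $z_0=0$ and $e_k=(hf_u[k]+\sigma_u[k]w_k)(\tilde u_k-u_k)$. By \eqref{dual}, the derivative of the cost at $\varepsilon=0$ is $-\sum_k\E\langle H_u[k],\tilde u_k-u_k\rangle$. It is nonnegative by optimality. Now let $\tilde u$ equal $v$ at time $k$ on an arbitrary event of $\F_k$, and let it equal $u$ otherwise.
\end{proof}

\section{Proof of Theorem \ref{main}: upper bounds}\label{sec:upper}

Put $\psi(t)=\min(t^2,|t|)$. In this section the constants, and the meaning of ``large $N$'', depend only on $\nu,T,s,L,K$ and the named parameters. They do not depend on the basis or on the processes involved.

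The first lemma constructs the wealth of a gambler who bets on $b_iw_i$ and whose large losses are refunded. The staked fraction decreases as the wealth grows, so that a refund can be bounded by a function of $\xi_i$ alone. Its expectation is then known without any conditional information.

\begin{lemma}\label{lem:bet}
Let $0<a<\lambda$ and $0<\delta\le1$, and put
\[
G(\ell)=\delta\ell+\frac{\sqrt h}{2a}(\ell^+)^2,\qquad \ell\in\mathbb R .
\]
There is $c>0$ with the following property for large $N$. Let $0\le j\le k\le N$, let $(b_i)$ be adapted with $|b_i|\le1$, and let $V_j\ge1$ be bounded and $\F_j$-measurable. Then there is a random variable $V_k>0$ such that $\E V_k\le\E V_j+1$ and
\begin{equation}\label{path}
G(\log V_k)\ge G(\log V_j)+\sum_{i=j}^{k-1}\bigl(b_iw_i-c\psi(w_i)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The function $G$ is convex, and $G'(\ell)=\delta+\sqrt h\,\ell^+/a\ge\delta$. Choose $\gamma\in(0,1)$ with $a/\gamma<\lambda$. For $i\ge j$ define
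\[
\tau_i=\frac{b_iw_i}{G'(\log V_i)},\qquad
V_{i+1}=\begin{cases}V_i(1+\tau_i),&\tau_i\ge-\gamma,\\ V_i,&\tau_i<-\gamma.\end{cases}
\]
These variables are positive and adapted. Since $|\tau_i|\le|w_i|/\delta$, both $V_i$ and $V_i\tau_i$ are integrable by (W1). Hence $\E V_i\tau_i=0$ by (W2).

On the event $\{\tau_i<-\gamma\}$ we have $\sqrt h|\xi_i|>\gamma(\delta+\sqrt h\log^+V_i/a)$. This implies both $|\xi_i|>\gamma\delta/\sqrt h$ and $V_i\le e^{a|\xi_i|/\gamma}$. Therefore
\[
\E V_{i+1}-\E V_i=\E\bigl[V_i|\tau_i|;\ \tau_i<-\gamma\bigr]\le\frac{\sqrt h}{\delta}\,\E\Bigl[|\xi|e^{a|\xi|/\gamma};\ |\xi|>\frac{\gamma\delta}{\sqrt h}\Bigr].
\]
Since $a/\gamma<\lambda$, the right side is $O(e^{-c'/\sqrt h})$ for some $c'>0$. The sum of at most $T/h$ such terms is at most $1$ for large $N$.

Put $c_\gamma=(1-\gamma)^{-2}$. For $\tau\ge-\gamma$ we have $\log(1+\tau)\ge\tau-c_\gamma\psi(\tau)$. This follows from Taylor's formula if $\tau\le1$ and is trivial if $\tau>1$. Consequently
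\[
\log V_{i+1}-\log V_i\ge\tau_i-c_\gamma\psi(\tau_i)
\]
in both cases of the definition. We also have $G'(\log V_i)\psi(\tau_i)\le\psi(w_i)/\delta$. Convexity of $G$ now gives
\[
G(\log V_{i+1})-G(\log V_i)\ge b_iw_i-\frac{c_\gamma}{\delta}\psi(w_i),
\]
and \eqref{path} follows with $c=c_\gamma/\delta$.
\end{proof}

\begin{lemma}\label{lem:exp}
Let $\lambda>0$, $0<L_0<L_*$, $L_1\ge L_0$ and $B\ge0$. There is a constant $C$ such that, for large $N$,
\[
\E\Bigl[Z\exp\sum_{i=j}^{k-1}\bigl(\beta_iw_i+B\psi(w_i)\bigr)\Bigr]\le C\,\|Z\|_{s'}\,e^{(L_1-L_0)\mu(k-j)\sqrt h}
\]
for all $0\le j\le k\le N$, all adapted $(\beta_i)$ with $|\beta_i|\le L_1$, and all bounded $\F_j$-measurable $Z\ge0$.
\end{lemma}

\begin{proof}
We may assume $\|Z\|_{s'}=1$. Put $V_j=\max(1,Z^{s'})$ if $s>1$, and $V_j=1$ if $s=1$. Then $Z\le V_j^{\vartheta}$ and $\E V_j\le2$. Because $L_0<L_*$, we can choose $r>1$, $a\in(0,\lambda)$ and $\delta\in(0,1]$ with $r\vartheta<1$ and
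\begin{equation}\label{choice}
\delta rL_0+\frac{r^2L_0^2\,\mu T}{2a(1-r^2\vartheta^2)}\le1 .
\end{equation}
Apply Lemma \ref{lem:bet} with $b_i=\beta_i/L_1$. Let $Y$ be the sum in \eqref{path}, and put
\[
\bar Y=\min(Y^+,\mu T/\sqrt h),\qquad \ell=\log V_j\ge0 .
\]
The Cauchy--Schwarz inequality in $\mathbb R^2$ gives
\[
(r\vartheta\ell+rL_0\bar Y)^2\le\ell^2+\frac{r^2L_0^2\bar Y^2}{1-r^2\vartheta^2}.
\]
Together with \eqref{choice} and $\sqrt h\,\bar Y\le\mu T$, this yields
\[
G(r\vartheta\ell+rL_0\bar Y)\le G(\ell)+\bar Y .
\]
On $\{Y\ge0\}$ the right side is at most $G(\log V_k)$, by \eqref{path}. As $G$ is strictly increasing, $(Ze^{L_0\bar Y})^r\le V_k$ on this event. On $\{Y<0\}$ we have $(Ze^{L_0\bar Y})^r=Z^r\le V_j$. Thus
\begin{equation}\label{five}
\E\bigl(Ze^{L_0\bar Y}\bigr)^r\le\E V_k+\E V_j\le5 .
\end{equation}

Next put $D=\sum_{i=j}^{k-1}(|w_i|-\mu\sqrt h)$ and $\Psi=\sum_{i=j}^{k-1}\psi(w_i)$. Then $Y\le\mu(k-j)\sqrt h+D$. Since $(k-j)\sqrt h\le T/\sqrt h$, this also gives $Y\le\bar Y+D^+$. Write $\sum\beta_iw_i=L_0Y+(L_1-L_0)Y+cL_1\Psi$, and apply the second bound to $L_0Y$ and the first to $(L_1-L_0)Y$. We obtain
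\[
\sum_{i=j}^{k-1}\beta_iw_i+B\Psi\le L_0\bar Y+(L_1-L_0)\mu(k-j)\sqrt h+L_1D^++(B+cL_1)\Psi .
\]
By \eqref{five} and H\"older's inequality, it remains to bound $\E e^{AD}$ and $\E e^{A\Psi}$ for each fixed $A>0$ and large $N$. By (W1), each is a product of at most $T/h$ equal factors, which satisfy
\begin{align*}
\E e^{A\sqrt h(|\xi|-\mu)}&\le1+A^2h\,\E\bigl[(|\xi|-\mu)^2e^{A\sqrt h(|\xi|+\mu)}\bigr],\\
\E e^{A\psi(\sqrt h\xi)}&\le1+Ah\,\E\bigl[\xi^2e^{A\sqrt h|\xi|}\bigr].
\end{align*}
Both are $1+O(h)$ because $\lambda>0$. This proves the lemma.
\end{proof}

\subsection{Duality analysis}

Fix an admissible control and an index $j$. Let $z$ solve \eqref{lin} with $e_k=0$ and $z_j=\eta$, where $\eta$ is bounded and $\F_j$-measurable. By \eqref{dual},
\begin{equation}\label{pz}
|\E\langle p_j,\eta\rangle|\le2K(1+T)\max_{j\le k\le N}\E|z_k| .
\end{equation}
Let $L_1>L$, and choose $\kappa\ge1$ with $L^2+K^2/\kappa^2\le L_1^2$. We estimate $z_k$ and its mean together, through
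\[
R_k=\bigl(|z_k|^2+\kappa^2|\E z_k|^2\bigr)^{1/2}.
\]
The large weight $\kappa$ is what keeps $\sigma_y$ out of the critical horizon. Indeed, the vector $\Sigma_k=\sigma_x[k]z_k+\sigma_y[k]\E z_k$ satisfies $|\Sigma_k|\le L_1R_k$. Put $\beta_k=\langle z_k,\Sigma_k\rangle/R_k^2$, with $\beta_k=0$ if $R_k=0$. Then $(\beta_k)$ is adapted and $|\beta_k|\le L_1$.

By (W2), $\E\Sigma_kw_k=0$. Hence $(z_{k+1},\kappa\E z_{k+1})$ differs from $(z_k+\Sigma_kw_k,\kappa\E z_k)$ by a vector of length at most $K_1h(R_k+\E R_k)$, where $K_1=3\kappa K$. It follows that
\begin{equation}\label{R}
R_{k+1}\le\rho_kR_k+K_1h\,\E R_k,\qquad \rho_k=\sqrt{1+2\beta_kw_k+L_1^2w_k^2}+K_1h .
\end{equation}

If $L_1|w_k|\le1/2$, the square root is at least $1/2$, and so $\log\rho_k\le\beta_kw_k+L_1^2w_k^2/2+2K_1h$. Otherwise $\log\rho_k\le L_1|w_k|+K_1h\le\beta_kw_k+4\psi(L_1w_k)+K_1h$. In both cases
\begin{equation}\label{logrho}
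\log\rho_k\le\beta_kw_k+B\psi(w_k)+2K_1h,\qquad B=4\max(L_1,L_1^2).
\end{equation}
Suppose that $\lambda>0$, and take $0<L_0<L_*$ with $L_0\le L_1$. For large $N$, Lemma \ref{lem:exp} gives
\begin{equation}\label{prod}
\E\Bigl[Z\prod_{i=m}^{k-1}\rho_i\Bigr]\le C\|Z\|_{s'}e^{\omega(k-m)},\qquad j\le m\le k,
\end{equation}
for every bounded $\F_m$-measurable $Z\ge0$, where $\omega=(L_1-L_0)\mu\sqrt h$.

If $\lambda=0$, we use $\rho_i\le1+L_1|w_i|+K_1h$ instead. By dominated convergence,
\[
\bigl\|1+L_1|w_i|+K_1h\bigr\|_s=1+L_1\mu\sqrt h+o(\sqrt h).
\]
H\"older's inequality and (W1) then give \eqref{prod} for large $N$ with $\omega=L_2\mu\sqrt h$, for any fixed $L_2>L_1$.

Iterating \eqref{R}, we get
\[
R_k\le R_j\prod_{i=j}^{k-1}\rho_i+K_1h\sum_{m=j}^{k-1}(\E R_m)\prod_{i=m+1}^{k-1}\rho_i .
\]
Take expectations, and use \eqref{prod} with $Z=R_j$ and with $Z=1$:
\[
e^{-\omega(k-j)}\E R_k\le C(1+\kappa)\|\eta\|_{s'}+CK_1h\sum_{m=j}^{k-1}e^{-\omega(m-j)}\E R_m .
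\]
The discrete Gronwall inequality gives $\E R_k\le C'e^{\omega N}\|\eta\|_{s'}$. Insert this into \eqref{pz} and take the supremum over $\eta$. For large $N$ we obtain
\begin{equation}\label{upper}
\max_j\|p_j\|_s\le C''e^{\omega N}.
\end{equation}

If $T<T_s$, we can take $L_0=L_1\in(L,L_*)$, so that $\omega=0$. Lemma \ref{lem:fixed}(a) covers the finitely many remaining values of $N$, and (i) follows.

If $T\ge T_s$, let $L_1\downarrow L$ and $L_0\uparrow L_*$ when $\lambda>0$, and let $L_1,L_2\downarrow L$ when $\lambda=0$. In every case \eqref{upper} gives
\[
\limsup_{N\to\infty}\sqrt h\log\Gamma_s(N)\le\mu T(L-L_*)^+,
\]
which is the upper bound in (ii).

\begin{remark}\label{rem:wii}
If both identities in \eqref{wii} hold, Jensen's inequality gives $\E\{\rho_i\mid\F_i\}\le\sqrt{1+L_1^2h}+K_1h$. Then \eqref{prod} holds with $s'=1$ and $\omega=0$. The same argument bounds $\|p_j\|_\infty$ uniformly in $h$, for every $\nu$ and every $T$.
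\end{remark}

\section{Proof of Theorem \ref{main}: lower bounds}\label{sec:lower}

We give the controller a forecast $b_k$ of the sign of $\xi_k$. On a rare event the forecast is almost always correct, and the conditional mean is kept at zero by a small chance of a large increment of the opposite sign. The conditional law off this event is adjusted so that the $\xi_k$ are exactly i.i.d.

\begin{lemma}\label{lem:basis}
Let $P_0>0$, and let $J_0,\dots,J_{N-1}>0$ satisfy $\bar F(J_k)>0$. Put
\[
m_k=\E\bigl\{|\xi|\bigm||\xi|>J_k\bigr\},\qquad \varepsilon_k=\frac{\mu}{m_k+\mu},\qquad P_{k+1}=(1-\varepsilon_k)P_k,
\]
and suppose that
\begin{equation}\label{feas}
2P_k\le\bar F(J_k),\qquad 0\le k<N .
\end{equation}
Then there is a basis with adapted signs $b_k$ and adapted indicators $I_0\ge I_1\ge\dots\ge I_N$ such that $\E I_0=P_0$ and
\begin{equation}\label{gain}
\E\Bigl[I_k\prod_{i<k}(1+Lb_iw_i)\Bigr]=P_k(1+L\mu\sqrt h)^k,\qquad 0\le k\le N .
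\end{equation}
On this basis problem \eqref{P} has an optimal control, and every optimal control satisfies
\begin{equation}\label{lower}
1+\|p_0\|_s\ge P_0^{-\vartheta}P_N(1+L\mu\sqrt h)^N .
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu_k$ be the law $\nu$ conditioned on $\{|\xi|>J_k\}$, and put
\[
\tilde\nu_k=\frac{(1-P_{k+1})\nu-\varepsilon_kP_k\nu_k}{1-P_k}.
\]
This measure is symmetric and has mass one. It is nonnegative because, by \eqref{feas}, $\varepsilon_kP_k\nu_k\le\nu/2$ and $P_{k+1}\le1/2$.

Let $I_0=1$ with probability $P_0$, and $I_0=0$ otherwise. At each time $k$, draw a fair sign $b_k$ independent of everything drawn so far, and set
\[
\F_k=\sigma(I_0,\dots,I_k,\ b_0,\dots,b_k,\ \xi_0,\dots,\xi_{k-1}).
\]
For $k<N$, draw $(\xi_k,I_{k+1})$ given $\F_k$ as follows.
\begin{itemize}
\item Suppose $I_k=1$. With probability $1-\varepsilon_k$, draw $\zeta$ from $\nu$ and set $\xi_k=b_k|\zeta|$, $I_{k+1}=1$. With probability $\varepsilon_k$, draw $\zeta$ from $\nu_k$ and set $\xi_k=-b_k|\zeta|$, $I_{k+1}=0$.
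\item Suppose $I_k=0$. Draw $\xi_k$ from $\tilde\nu_k$ and set $I_{k+1}=0$.
\end{itemize}
Condition (W2) holds because $(1-\varepsilon_k)\mu=\varepsilon_km_k$ and $\tilde\nu_k$ is symmetric.

To prove (W1), let $\mathfrak G_k=\sigma(\xi_0,\dots,\xi_{k-1})$. Assume that $\PP(I_k=1\mid\mathfrak G_k)=P_k$, which is true for $k=0$. The sign $b_k$ is independent of $(\mathfrak G_k,I_k)$, and $\nu$ and $\nu_k$ are symmetric. Hence, for every Borel set $A$,
\begin{align*}
\PP(\xi_k\in A,\ I_{k+1}=1\mid\mathfrak G_k)&=P_k(1-\varepsilon_k)\nu(A)=P_{k+1}\nu(A),\\
\PP(\xi_k\in A,\ I_{k+1}=0\mid\mathfrak G_k)&=P_k\varepsilon_k\nu_k(A)+(1-P_k)\tilde\nu_k(A)=(1-P_{k+1})\nu(A).
\end{align*}
Thus $\xi_k$, $I_{k+1}$ and $\mathfrak G_k$ are independent, $\xi_k$ has law $\nu$, and the induction continues. This proves (W1). Identity \eqref{gain} follows by iterating
\begin{equation}\label{onestep}
\E\{I_{k+1}(1+Lb_kw_k)\mid\F_k\}=I_k(1-\varepsilon_k)(1+L\mu\sqrt h).
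\end{equation}

Problem \eqref{P} satisfies (A1)--(A2). The conditional law of $(\xi_k,I_{k+1},b_{k+1})$ given $\F_k$ depends only on $(I_k,b_k)$. Define $W_N(x,i,b)=\sqrt{1+x^2}$ and
\[
W_k(x,i,b)=\max_{|v|\le L}\E\bigl\{W_{k+1}\bigl(x(1+vw_k),I_{k+1},b_{k+1}\bigr)\bigm|I_k=i,\ b_k=b\bigr\}.
\]
By induction these functions are convex and Lipschitz in $x$. The maximum is therefore attained at $v=L$ or $v=-L$. Choosing the better of these two values at each step defines an optimal control.

Let $\widehat u$ be any optimal control and $\widehat x$ its state. Here \eqref{adj} reads $p_k=\E\{(1+\widehat u_kw_k)p_{k+1}\mid\F_k\}$, with $p_N=\widehat x_N/\sqrt{1+\widehat x_N^2}$. Consequently
\[
p_0=\E\{\widehat x_Np_N\mid\F_0\}\ge\E\Bigl\{\sqrt{1+\widehat x_N^2}\Bigm|\F_0\Bigr\}-1 .
\]
Compare $\widehat u$ with the control that equals $Lb_k$ on $\{I_0=1\}$ and $\widehat u_k$ elsewhere. Optimality and \eqref{gain} give $\E[I_0\sqrt{1+\widehat x_N^2}]\ge P_N(1+L\mu\sqrt h)^N$. By H\"older's inequality,
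\[
P_0^{\vartheta}\|p_0\|_s\ge\E I_0p_0\ge P_N(1+L\mu\sqrt h)^N-P_0,
\]
which implies \eqref{lower}.
\end{proof}

We now finish the proof of (ii). The problem with $\varphi(x,y)=x$ and $f=\sigma=l=0$ shows that $\Gamma_s(N)\ge1$. It therefore suffices to treat $T>T_s$, and then $\lambda<\infty$.

Fix $a>\lambda$ and $\alpha>0$. Since the tail is regular, $\bar F(t)\ge2e^{-at}$ for all large $t$. Take $P_0=e^{-\alpha/\sqrt h}$, and define the thresholds recursively by
\[
\ell_k=-\log P_k,\qquad J_k=\ell_k/a .
\]
As $\ell_k\ge\alpha/\sqrt h$, condition \eqref{feas} holds for large $N$. From $m_k\ge J_k$ we get
\[
0\le\ell_{k+1}-\ell_k=\log\Bigl(1+\frac{\mu}{m_k}\Bigr)\le\frac{a\mu}{\ell_k},
\qquad\text{so}\qquad
\ell_{k+1}^2\le\ell_k^2+2a\mu+\frac{a^2\mu^2h}{\alpha^2}.
\]
Hence $h\ell_N^2\le\alpha^2+2a\mu T+O(h)$, and
\begin{equation}\label{lowrate}
\liminf_{N\to\infty}\sqrt h\,\log\bigl(P_0^{-\vartheta}P_N(1+L\mu\sqrt h)^N\bigr)\ge L\mu T+\vartheta\alpha-\sqrt{\alpha^2+2a\mu T}.
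\end{equation}
The supremum of the right side over $\alpha>0$ is $L\mu T-\sqrt{2a\mu T(1-\vartheta^2)}$. As $a\downarrow\lambda$, it tends to $\mu T(L-L_*)>0$. Together with \eqref{lower}, this proves (ii).

For (iii), again $\lambda<\infty$, and we fix $a>\lambda$. There are arbitrarily large $J$ with $\bar F(J)\ge2e^{-aJ}$. For such $J$ take
\[
N=\lceil aJ^2/(s\mu)\rceil,\qquad P_0=e^{-aJ},\qquad J_k=J .
\]
Then \eqref{feas} holds, and
\[
P_0^{-\vartheta}P_N\ge\exp\Bigl(-\frac{aJ}{s}-\frac{N\mu}{J}\Bigr)=\exp\bigl(-2\sqrt{a\mu N/s}+o(1)\bigr).
\]
By \eqref{lower}, the adjoint norms are unbounded if $L\mu T>2\sqrt{a\mu T/s}$. This holds for some $a>\lambda$ whenever $T>4\lambda/(sL^2\mu)$, and the last number is at most $2T_s$. Theorem \ref{main} is proved. \qed

\begin{remark}
In \cite{am} the data are jointly Lipschitz in $(x,y,u)$, and the filtration is generated by a vector-valued noise. The same rates of blow-up occur under these two restrictions, although in a degenerate problem.

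For the first, take $x_0=0$, $f=\varphi=0$, $\sigma=L\sin u^1\sin x$, $l=\sin u^2\sin x$ and $U=[-\pi/2,\pi/2]^2$. These data satisfy (A1)--(A4) of \cite{am}. The state vanishes, so every control is optimal. Choose $\sin u^1_k=b_k$, $u^2_k=0$ for $k<N-1$, and $\sin u^2_{N-1}=-I_{N-1}$. By \eqref{onestep},
\[
p_0=hI_0\,P_0^{-1}P_{N-1}(1+L\mu\sqrt h)^{N-1}.
\]

For the second, note that $I_{k+1}=I_k\mathbf 1_{\{b_k\xi_k\ge0\}}$. The forecasts can be announced by a second noise component $\sqrt h\,b_{k+1}$ that does not enter the dynamics. Round $P_0$ down to a power of $1/2$. Then $I_0$ can be generated by $O(\sqrt N)$ preliminary tosses of this component, during which the first component is drawn independently. The delay costs only a bounded factor in the lower bound for $\max_k\|p_k\|_s$.
\end{remark}

\section{Application}\label{sec:app}

The event used in Section \ref{sec:lower} has vanishing probability, so one may ask whether it can matter when the cost is bounded. It can if the cost depends on a mean.

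Let $x_k$ be the capital of an investor whose leverage $u_k$ is limited by $L$. Let $d_k$ be a smoothed measure of the accumulated debt:
\[
\begin{cases}
x_{k+1}=x_k+u_kx_kw_k,& x_0=1,\quad |u_k|\le L,\\
d_{k+1}=d_k+hg(x_k),& d_0=0,
\end{cases}
\qquad g(x)=\sqrt{1+(x^-)^2}-1 .
\]
Note that $x^--1\le g(x)\le x^-$ and $g\ge0$. A regulator who looks for the most harmful leverage policy may minimize either of the bounded costs
\[
\mathfrak J^{\rm cl}(u)=-\E\tanh d_N,\qquad \mathfrak J^{\rm mf}(u)=-\tanh\E d_N .
\]
The first concerns a single investor, and the second the average debt in a population. Both problems satisfy (A1)--(A2). With Brownian noise in continuous time the capital stays positive, and both costs vanish.

\begin{theorem}\label{thm:app}
Assume Setting \ref{setting}, and let $N\to\infty$.
\begin{enumerate}
\item[(a)] For every $T$, $\mathfrak J^{\rm cl}(u)\to0$ uniformly over bases and controls.
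\item[(b)] If $T<T_1$, then $\mathfrak J^{\rm mf}(u)\to0$ uniformly over bases and controls.
\item[(c)] If $\nu$ has a regular tail and $T>T_1$, there are bases on which $\inf_u\mathfrak J^{\rm mf}(u)\to-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The capital can become negative only on the event $A_N=\{\max_kL|w_k|>1\}$. Since $\E\xi^2<\infty$,
\[
\PP(A_N)\le Th^{-1}\bar F\bigl(1/(L\sqrt h)\bigr)\to0 .
\]
This proves (a).

For (b), take $s=1$ and choose $r>1$ with $rL<L_*$. The computation leading to \eqref{logrho} gives $\log|1+u_kw_k|\le u_kw_k+B\psi(w_k)$ for a constant $B$. Lemma \ref{lem:exp}, with $\beta_k=ru_k$, $L_0=L_1=rL$ and $rB$ in place of $B$, yields $\E|x_k|^r\le C$ for large $N$. Therefore
\[
\E d_N\le T\max_k\E[|x_k|;A_N]\le TC^{1/r}\,\PP(A_N)^{1-1/r}\to0 .
\]

For (c), use the bases from the proof of Theorem \ref{main}(ii) with $s=1$. Choose $a$ and $\alpha$ so that the right side of \eqref{lowrate} is positive, and take $u_k=Lb_k$. By (W2), $\E x_{N-1}=1$. Hence \eqref{gain} and \eqref{lowrate} give
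\[
\E x_{N-1}^-=\E x_{N-1}^+-1\ge P_N(1+L\mu\sqrt h)^{N-1}-1\ge e^{c/\sqrt h}
\]
for some $c>0$ and large $N$. It follows that $\E d_N\ge h(\E x_{N-1}^--1)\to\infty$.
\end{proof}

For Laplace noise and $L=1$, the worst-case mean-field value thus tends to $0$ when $T<4$ and to $-1$ when $T>4$. Under both identities in \eqref{wii} we have $\E x_k^2\le e^{L^2T}$, and the proof of (b) gives the limit $0$ for every $T$.

\section{Conclusions}

We have measured the role of the conditional variance condition in the discrete-time mean-field maximum principle. For scalar symmetric i.i.d.\ martingale-difference noise, and under (A1)--(A2), the outcome is as follows:
\begin{itemize}
\item At a fixed step, the condition is needed neither for the first-order condition nor for the square integrability of the adjoint process;
\item Without it, the $s$-th moment of the adjoint process is bounded uniformly in the step for $T<T_s$. For regular tails, \eqref{rate} gives the exact rate of blow-up beyond $T_s$;
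\item For regular tails and $T>T_1$, dropping the condition can change the limiting value of a problem with a bounded mean-field cost.
\end{itemize}

We have not decided boundedness at $T=T_s$ when $0<T_s<\infty$, and for irregular tails we have not decided it for $T_s\le T\le2T_s$. Uniform estimates for the component $q$, and the critical horizon for asymmetric or vector-valued noise, are natural next questions.

\end{document}
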